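# A Short Proof of Control Equivalence for Supervisor Localization under Partial Observation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Cai and Wonham showed that the supervisor of a partially observed discrete-event system can be split into local controllers, one per controllable event, without changing the closed or marked behavior. In this paper we give a shorter proof. We describe the transitions of a local controller by a single rule and treat marking as one more event. The theorem becomes a single language identity, which follows from one invariant and a one-step check. The proof applies to every nonempty, regular, controllable and observable behavior, and to all control covers, overlapping or not. It assumes that some event is controllable, and that initial and successor cells are chosen as is usual in supervisor reduction. The original proof uses these provisos tacitly, and we show by examples that none can be omitted.

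## I. Introduction

*Supervisor localization* was introduced by Cai and Wonham [1] to distribute the control of a discrete-event system (DES) among its agents. One groups the states of a monolithic supervisor into the cells of a *control cover*, and uses these cells as the states of a local controller. Zhang, Cai and Wonham [2] carried the method over to partial observation. They start from a controllable and relatively observable behavior [3], and form covers of its *uncertainty sets*. Their main result [2, Theorem 1] is *control equivalence*: under the local controllers, the plant has exactly the prescribed closed and marked behaviors.

In this paper we give a shorter proof of that result. The proof in [2] establishes four inclusions separately. The first passes from the controlled behavior to its observer, then to an intermediate generator, and finally to the local controller. The second takes prefix closures and uses nonblockingness. The third is an induction that distinguishes observable from unobservable controllable events. The fourth returns to the intermediate generator to handle marking.

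Our contribution consists of two simplifications. First, a single formula gives all transitions of a local controller, observable or not. We can therefore follow the controller directly along strings of the plant, with no intermediate languages to compare. Second, appending an end marker to marked strings merges the closed and marked identities into one. The resulting proof uses neither supremality nor nonblockingness, and it invokes no earlier result. We assume that there is a controllable event, that the initial cell contains the initial uncertainty set, and that a successor cell contains all successors of the current cell. These conditions are used but not fully stated in [2], and the theorem can fail without any one of them.

We note that the ingredients have precedents. Covers closed under transitions, and the accompanying idea that the reduced machine stays in a cell containing the true state, go back to Paull and Unger [4]. They appear in supervisory control in [5], [6], and the invariant in our Lemma 1 is implicit in [2]. Encoding marking by an event is a standard device; see e.g. [7]. The closest arguments we know are those of [8] and [9]. Su [8, Theorem 1] treats partial observation for a single reduced supervisor over the full alphabet, again by four inclusions. Cai and Wonham [9, Theorem 2] give a brief proof, under full observation, that a cell and a state in it make the same control and marking decisions. Their conclusion concerns states rather than languages. Our two uses of control consistency are the same as in [2], [8], [9]; the saving is in the argument around them.

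Section II states the problem. Section III recalls the construction and proves the theorem. Section IV gives the examples concerning the three provisos, and Section V concludes.

## II. Preliminaries and Problem Formulation

### A. Supervisory Control under Partial Observation

Let the plant be a finite deterministic generator $\mathbf G=(Q,\Sigma,\delta,q_0,Q_m)$, with closed behavior $L(\mathbf G)$ and marked behavior $L_m(\mathbf G)$. All transition functions are partial and are extended to strings, with the empty string $\epsilon$ acting as the identity. The sign "!" means "is defined", and $\overline K$ is the set of prefixes of a language $K$.

Write $\Sigma=\Sigma_c\,\dot\cup\,\Sigma_{uc}$ for the controllable and uncontrollable events, and $\Sigma=\Sigma_o\,\dot\cup\,\Sigma_{uo}$ for the observable and unobservable events. The natural projection $P:\Sigma^*\to\Sigma_o^*$ erases unobservable events. Strings $s,s'$ are *lookalikes* if $Ps=Ps'$.

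A language $K\subseteq L_m(\mathbf G)$ is *controllable* if
$$\overline K\,\Sigma_{uc}\cap L(\mathbf G)\subseteq\overline K. \tag{1}$$
It is *observable* (cf. [10], [3]) if, for all lookalikes $s,s'\in\overline K$ and all $\sigma\in\Sigma$,
$$s'\sigma\in\overline K,\ s\sigma\in L(\mathbf G)\ \Rightarrow\ s\sigma\in\overline K, \tag{2}$$
$$s'\in K,\ s\in L_m(\mathbf G)\ \Rightarrow\ s\in K. \tag{3}$$
*Relative observability* with respect to a language $C\supseteq K$ requires the same implications for all $s$ in the larger set $\overline C$. It therefore implies observability.

### B. The Localization Problem

Throughout, $K\subseteq L_m(\mathbf G)$ is nonempty, controllable and observable, and $\mathbf{SUP}=(X,\Sigma,\xi,x_0,X_m)$ is a finite deterministic generator with
$$L_m(\mathbf{SUP})=K,\qquad L(\mathbf{SUP})=\overline K.$$
This includes the setting of [2], where $K$ is the supremal controllable and relatively observable sublanguage of a specification. There $\mathbf G$ is also a product of agents, but this matters only when the finished controllers are assigned to their owners.

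For $\alpha\in\Sigma_c$, let $\mathbf{LOC}_\alpha$ be a generator over an alphabet $\Sigma_\alpha$ with $\{\alpha\}\subseteq\Sigma_\alpha\subseteq\Sigma_o\cup\{\alpha\}$. Let $P_\alpha:\Sigma^*\to\Sigma_\alpha^*$ be the natural projection. Call $\mathbf{LOC}_\alpha$ a *partial-observation local controller* for $\alpha$ if its unobservable transitions are selfloops and, for all $s\in\Sigma^*$,
$$P_\alpha(s)\alpha\in L(\mathbf{LOC}_\alpha),\ s\alpha\in L(\mathbf G),\ s\in\overline K\quad\Longleftrightarrow\quad s\alpha\in\overline K. \tag{4}$$
Given one such controller for each $\alpha$, put
$$L(\mathbf{LOC})=\bigcap_{\alpha\in\Sigma_c}P_\alpha^{-1}L(\mathbf{LOC}_\alpha),\qquad L_m(\mathbf{LOC})=\bigcap_{\alpha\in\Sigma_c}P_\alpha^{-1}L_m(\mathbf{LOC}_\alpha).$$
The *Partial-Observation Supervisor Localization Problem* asks for such controllers satisfying
$$L(\mathbf G)\cap L(\mathbf{LOC})=L(\mathbf{SUP}), \tag{5}$$
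$$L_m(\mathbf G)\cap L_m(\mathbf{LOC})=L_m(\mathbf{SUP}). \tag{6}$$

## III. Partial-Observation Localization

### A. Uncertainty Sets

The *uncertainty set* of $s\in\overline K$ is
$$U(s)=\{\xi(x_0,s')\mid s'\in\overline K,\ Ps'=Ps\}.$$
It contains $\xi(x_0,s)$, depends only on $Ps$, and is closed under unobservable transitions. Let $\mathcal U(X)=\{U(s)\mid s\in\overline K\}$. For $U\in\mathcal U(X)$ and $\sigma\in\Sigma_o$, let
$$\hat\xi(U,\sigma)=\{\xi(x,u\sigma v)\mid x\in U,\ u,v\in\Sigma_{uo}^*,\ \xi(x,u\sigma v)!\},$$
regarded as undefined if this set is empty. Then
$$U(s\sigma)=\hat\xi(U(s),P\sigma)\qquad\text{whenever }\sigma\in\Sigma,\ s\sigma\in\overline K. \tag{7}$$
Indeed, for unobservable $\sigma$ both sides equal $U(s)$. For observable $\sigma$, the lookalikes of $s\sigma$ are exactly the strings $s'u\sigma v$ with $Ps'=Ps$ and $u,v\in\Sigma_{uo}^*$.

### B. Localization Procedure

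Fix $\alpha\in\Sigma_c$. The procedure of [2] uses four functions from $\mathcal U(X)$ to $\{0,1\}$. We define the first for every $\sigma\in\Sigma$.

- $E_\sigma(U)=1$ iff $\xi(x,\sigma)!$ for some $x\in U$.
- $D_\alpha(U)=1$ iff $U=U(s)$ for some $s\in\overline K$ with $s\alpha\in L(\mathbf G)\setminus\overline K$.
- $M(U)=1$ iff $U\cap X_m\ne\emptyset$.
- $T(U)=1$ iff $U=U(s)$ for some $s\in\overline K\cap L_m(\mathbf G)$.

In [2] the condition $U=U(s)$ is written $U=\hat\xi(U(\epsilon),Ps)$, which is equivalent by (7). Note that $M(U(s))=1$ says that some lookalike of $s$ lies in $K$. Since $K\subseteq L_m(\mathbf G)$, it implies $T(U(s))=1$.

**Definition 1** ([2]). Two uncertainty sets $U,U'$ are *control consistent* for $\alpha$ if

(i) $E_\alpha(U)D_\alpha(U')=0=E_\alpha(U')D_\alpha(U)$;

(ii) $T(U)=T(U')$ implies $M(U)=M(U')$.

**Definition 2** ([2]). A family of *cells* $\mathcal U_i\subseteq\mathcal U(X)$, $i\in I$, with union $\mathcal U(X)$, is a *partial-observation control cover* for $\alpha$ if

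(i) any two members of a cell, equal or not, are control consistent for $\alpha$;

(ii) for all $i\in I$ and $\sigma\in\Sigma_o$, some cell contains the set
$$\hat\xi(\mathcal U_i,\sigma):=\{\hat\xi(U,\sigma)\mid U\in\mathcal U_i,\ \hat\xi(U,\sigma)!\}.$$

Such a cover always exists, namely the partition into singletons. The only thing to check is that $E_\alpha(U)D_\alpha(U)=0$. If $s$ witnesses $D_\alpha(U)=1$ and also $E_\alpha(U)=1$, then some lookalike $s'$ of $s$ has $s'\alpha\in\overline K$, contrary to (2).

Given any control cover, choose an initial index $i_0$ and a partial function $\zeta_\alpha:I\times\Sigma_o\to I$, defined exactly where $\hat\xi(\mathcal U_i,\sigma)\neq\emptyset$, such that
$$U(\epsilon)\in\mathcal U_{i_0}, \tag{8}$$
$$\zeta_\alpha(i,\sigma)=j\ \Rightarrow\ \hat\xi(\mathcal U_i,\sigma)\subseteq\mathcal U_j. \tag{9}$$
Definition 2 makes these choices possible, and any of them will do. They are the usual rules, as in [8], [9]; Section IV discusses their wording in [2].

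Now define $\mathbf{LOC}_\alpha=(I,\Sigma_\alpha,\eta_\alpha,i_0,I_m)$ by
$$I_m=\{i\in I\mid M(U)=1\text{ for some }U\in\mathcal U_i\},$$
$$\Sigma_\alpha=\{\alpha\}\cup\{\sigma\in\Sigma_o\mid \zeta_\alpha(i,\sigma)=j\text{ for some }i\ne j\},$$
and, for $\sigma\in\Sigma_\alpha$,
$$\eta_\alpha(i,\sigma)=\begin{cases}\zeta_\alpha(i,P\sigma)&\text{if }E_\sigma(U)=1\text{ for some }U\in\mathcal U_i,\\ \text{undefined}&\text{otherwise.}\end{cases} \tag{10}$$

Rule (10) gives exactly the transitions prescribed in [2]. On observable events it is the restriction of $\zeta_\alpha$: since $U$ is closed under unobservable transitions, $\hat\xi(U,\sigma)!$ iff $E_\sigma(U)=1$. For unobservable $\alpha$, it places a selfloop at each cell in which $\alpha$ is enabled.

Write $y_\alpha(s)=\eta_\alpha(i_0,P_\alpha s)$ for the state of $\mathbf{LOC}_\alpha$ after the plant has executed $s$.

**Lemma 1.** *For every $s\in\overline K$, the state $y_\alpha(s)$ is defined and its cell contains $U(s)$.*

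*Proof.* For $s=\epsilon$ this is (8). Let $s\sigma\in\overline K$, and suppose that $i=y_\alpha(s)$ and $U(s)\in\mathcal U_i$. By (7) and (9), $j=\zeta_\alpha(i,P\sigma)$ is defined and $U(s\sigma)\in\mathcal U_j$ (with $j=i$ if $P\sigma=\epsilon$).

If $\sigma\in\Sigma_\alpha$, then $\eta_\alpha(i,\sigma)=j$ by (10), because $E_\sigma(U(s))=1$. If $\sigma\notin\Sigma_\alpha$, then $P_\alpha$ erases $\sigma$, and $j=i$ by the definition of $\Sigma_\alpha$. Either way $y_\alpha(s\sigma)=j$. $\square$

**Lemma 2.** *The generator $\mathbf{LOC}_\alpha$ satisfies (4), and its unobservable transitions are selfloops.*

Lemma 2 is a by-product of the proof of (5) and (6), so we verify it afterwards.

### C. Main Result

**Theorem 1** (cf. [2, Theorem 1]). *Let $K=L_m(\mathbf{SUP})$ be nonempty, controllable and observable, and let $\Sigma_c\ne\emptyset$. For each $\alpha\in\Sigma_c$, build $\mathbf{LOC}_\alpha$ from any partial-observation control cover, with any choices satisfying (8) and (9). Then (5) and (6) hold. Hence, by Lemma 2, these generators solve the Partial-Observation Supervisor Localization Problem.*

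*Proof.* Take a symbol $\omega\notin\Sigma$, and for $\mathbf A\in\{\mathbf G,\mathbf{SUP},\mathbf{LOC}\}$ put
$$\widetilde L(\mathbf A)=L(\mathbf A)\cup\{s\omega\mid s\in L_m(\mathbf A)\}.$$
These languages are prefix-closed, and (5) and (6) together say that
$$\widetilde L(\mathbf G)\cap\widetilde L(\mathbf{LOC})=\widetilde L(\mathbf{SUP}).$$

($\supseteq$) The right side lies in $\widetilde L(\mathbf G)$ because $K\subseteq L_m(\mathbf G)$. It lies in $\widetilde L(\mathbf{LOC})$ by Lemma 1: each $y_\alpha(s)$ is defined for $s\in\overline K$, and is marked for $s\in K$, since then $M(U(s))=1$.

($\subseteq$) We have $\epsilon\in\overline K$. By induction on length, it suffices to take a string $s\sigma$ in the left side, with $s\in\overline K$ and $\sigma\in\Sigma\cup\{\omega\}$, and show that it lies in the right side.

(a) If $\sigma\in\Sigma_{uc}$, this is (1).

(b) If $\sigma=\alpha\in\Sigma_c$, then $\mathbf{LOC}_\alpha$ has an $\alpha$-transition at $y_\alpha(s)$. By (10) and Lemma 1, $U(s)$ shares a cell with some $U'$ having $E_\alpha(U')=1$. Definition 1(i) gives $D_\alpha(U(s))=0$. Since $s\alpha\in L(\mathbf G)$, we get $s\alpha\in\overline K$.

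(c) If $\sigma=\omega$, pick any $\alpha\in\Sigma_c$; then $y_\alpha(s)$ is marked. By Lemma 1, $U(s)$ shares a cell with some $U'$ having $M(U')=1$, and hence $T(U')=1$. Also $T(U(s))=1$, because $s\in L_m(\mathbf G)$. Definition 1(ii) gives $M(U(s))=1$, so a lookalike of $s$ lies in $K$. By (3), $s\in K$. $\square$

*Proof of Lemma 2.* The implication ($\Rightarrow$) in (4) is step (b), which involves no controller other than $\mathbf{LOC}_\alpha$. The implication ($\Leftarrow$) follows from Lemma 1 applied to $s\alpha$. Unobservable transitions are selfloops by (10). $\square$

*Remark.* We never used that a string of $L(\mathbf{SUP})$ extends to a marked one. The theorem therefore also holds for a blocking $\mathbf{SUP}$ with $L(\mathbf{SUP})\subseteq L(\mathbf G)$ and $L_m(\mathbf{SUP})\subseteq L_m(\mathbf G)$, if $\overline K$ is replaced by $L(\mathbf{SUP})$ throughout, including in (1)–(3).

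## IV. Examples on the Hypotheses

Rules (13) and (15) of [2] are worded more loosely than our (8) and (9). The proof there nevertheless relies on the current cell containing the current uncertainty set, which is what (8) and (9) ensure. Its marking step also needs at least one local controller.

The following examples show that the theorem fails if any of these provisos is dropped. In each, $K$ is controllable and relatively observable, so it is the supremal such sublanguage for the specification $K$. If two agents are wanted, take two copies of $\mathbf G$.

**Example 1 (initial cell).** Read literally, [2, (13)] asks only that some member of the initial cell contain $x_0$. Let $\Sigma=\{a,u,\alpha\}$, $\Sigma_c=\{\alpha\}$ and $\Sigma_{uo}=\{u\}$. Let $\mathbf{SUP}$ have two states, both marked, and transitions
$$x_0\xrightarrow{a}x_1,\qquad x_1\xrightarrow{\alpha}x_1,\qquad x_1\xrightarrow{u}x_0.$$
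Let $L(\mathbf G)=L_m(\mathbf G)=K\cup\{\alpha\}$. The only plant string outside $K$ is $\alpha$, and it has no lookalike in $K$.

The uncertainty sets are $U(\epsilon)=\{x_0\}$ and $U(a)=\{x_0,x_1\}$. For the partition into singletons, the literal rule allows $\{U(a)\}$ as the initial cell. This cell enables $\alpha$, so the closed loop generates $\alpha\notin\overline K$, and (5) fails.

**Example 2 (successor cell).** Read literally, [2, (15)] asks only that the target cell contain the successor of some member of the current cell. This agrees with (9) for control covers that are partitions, but not in general. Let $\Sigma=\Sigma_o=\{a,\alpha\}$ and $\Sigma_c=\{\alpha\}$. Let $\mathbf G=\mathbf{SUP}$ have three states, all marked, and transitions
$$x_0\xrightarrow{a}x_1,\qquad x_1\xrightarrow{a}x_2,\qquad x_2\xrightarrow{\alpha}x_2.$$
The uncertainty sets are singletons and are pairwise control consistent. The cells $\mathcal U_0=\{\{x_0\},\{x_1\}\}$ and $\mathcal U_1=\{\{x_1\},\{x_2\}\}$ form a control cover, with $i_0=0$.

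The literal rule allows $\zeta_\alpha(0,a)=0$. The controller then never leaves state $0$, where $\alpha$ is undefined. It rejects $aa\alpha\in K$, and (5) fails.

**Example 3 (no controllable event).** Let $\Sigma=\Sigma_o=\Sigma_{uc}=\{a\}$, $L_m(\mathbf G)=a^*$ and $K=(aa)^*$. There are no local controllers, so $L_m(\mathbf{LOC})=\Sigma^*$, and (6) fails.

## V. Conclusions

We have given a short, self-contained proof of control equivalence for the partial-observation localization of [2], assuming at least one controllable event and the usual choice of initial and successor cells. Each controller stays in a cell containing the current uncertainty set. A first departure from the prescribed behavior would be an uncontrollable event, a controllable event, or a marking. Controllability excludes the first, consistency of control excludes the second, and consistency of marking together with observability excludes the third.
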